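\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hess}{\mathrm{Hess}}
\newcommand{\eig}{\mathrm{eig}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Gb}{G_{\mathrm{between}}}
\newcommand{\Gw}{G_{\mathrm{within}}}

\title{Low Dimensional Hessian Spectra Without Unconstrained Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian of a trained $K$-class classifier typically has about $K^2$ outliers. Garrod and Keating derived this for networks ending in a deep linear head, under two unproved hypotheses: that the features behave as free variables, and that all blocks of the Hessian have the same scale. We remove both. Take any feature map of polynomial growth that can fit the labels, append $L$ linear layers, and use the squared loss with weight decay $\lambda\le 1/L$ on all parameters. For large $L$ and arbitrary class sizes, we prove that at every global minimum the full Hessian has exactly $r^2$ eigenvalues of order $L$, while all others are bounded. Here $r$ is the number of classes whose frequency exceeds a threshold $\lambda L+O(\lambda)$. We determine the outliers up to $O(1)$ and their eigenspace up to $O(L^{-1/2})$, and both errors are optimal. Unlike in the unconstrained feature model, the outliers need not be equal. When all classes are learned, the rest of the Hessian is asymptotically the within-class covariance of the logit gradients, as Papyan observed empirically. Under cross-entropy, with $\lambda L$ a small constant, global minima have at most four outliers, whatever the number of classes.
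\end{abstract}

\section{Introduction}

The Hessians of trained classifiers are close to having low rank. Sagun et al.\ \cite{Sagun} found a bulk of small eigenvalues and about $K$ outliers, where $K$ is the number of classes. Papyan \cite{Papyan} resolved a further group of outliers, bringing the count to about $K^2$. He attributed the outliers to class means of the logit gradients, and the bulk to their fluctuations within each class. Such networks also display neural collapse \cite{PHD}: features concentrate at their class means, and the means form a symmetric frame. When this occurs across several layers it is called deep neural collapse (DNC).

Garrod and Keating \cite{GK} linked the two phenomena through the deep unconstrained feature model (UFM), in which the features are free variables. At a global minimum of the linear UFM with balanced classes, a layer-wise Hessian has $K^2$ equal nonzero eigenvalues, whose eigenvectors are products of class means \cite[Theorem 3.1]{GK}. Their result for the whole network \cite[Theorem 3.6]{GK} concerns a feature map followed by $L$ linear layers, with weight decay of order $1/L$. It states that, as $L\to\infty$, the normalized Hessian has the same $K^2$ equal outliers as its head block, and that its other eigenvalues tend to zero.

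That theorem has two hypotheses. The first is that the optimum of the network is the optimum of the UFM. The second is that all blocks of the Hessian have the same asymptotic scale, which the authors leave for future work. Both are assumptions about the trained feature map, the only nonlinear part of the network. We analyze the network itself and need neither.

\subsection{Contributions}

Apart from mild regularity, we assume only that some linear readout of the feature map fits the labels at one parameter value. Weight decay acts on the actual parameters, and class sizes are arbitrary.

\textbf{The Outliers of the Full Hessian.} Our main result, Theorem \ref{thm:main}, counts the outliers and determines their values and their eigenspace, uniformly over $0<\lambda\le 1/L$. It yields the conclusion of \cite[Theorem 3.6]{GK} without its two hypotheses, and improves the rate $O(L^{-1/2})$ in its proof to $O(1/L)$. The proof uses an exact reduction of the Hessian to a matrix whose size does not depend on $L$ (Theorem \ref{thm:exact}).

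\textbf{The Feature Map Spreads the Outliers.} For balanced classes, the outliers coincide to leading order if and only if the class means form an orthogonal frame in the limit (Corollary \ref{cor:balanced}). This can fail even when the feature map can produce every feature matrix.

\textbf{The Bulk Is Within-Class Variation.} When all classes are learned, removing the outliers leaves Papyan's within-class matrix, up to $o(1)$ in operator norm (Theorem \ref{thm:bulk}). The normalization used in \cite{GK} sends this part of the spectrum to zero.

\textbf{The Count Depends on the Loss.} At global minima of the cross-entropy objective, at most four outliers survive at large depth (Theorem \ref{thm:ce}).

\subsection{Related Works}

The most precise earlier results concern networks that are linear throughout. Ghosh et al.\ \cite{Ghosh} compute Hessian eigenvalues at balanced minima of deep matrix factorization. Deng et al.\ \cite{Deng} find $r^2$ dominant eigenvalues, larger than the bulk by a factor of order $L$, for whitened inputs and an aligned initialization. Ladewig et al.\ \cite{Ladewig} derive Hessian spectra with weight decay when the data covariances are aligned, a setting that includes the linear UFM. See also \cite{Kamber,Singh}. The count $r^2$ and the gap of order $L$ are therefore known for linear networks. The loss of rank caused by weight decay is also known for them \cite{Dang,Ladewig}. Our contribution is to obtain the spectrum in the presence of a trained nonlinear feature map, with no whitening or alignment condition.

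Several of our tools come from earlier work. Jacot et al.\ \cite{JSWM} prove neural collapse for nonlinear networks with a linear head. For small weight decay, they bound the condition number of the head at global minima by comparison with an explicit network. They do not determine the Hessian spectrum. The first steps of our main proof extend their comparison to general feature maps and to regimes in which classes are dropped. The expansion of the weight cost into a rank and a log-determinant appears in \cite{Jacot}. The weights $m_{ij}$ below are those of Arora et al.\ \cite{Arora}. Differentiating a symmetry to obtain identities for the Hessian follows Kunin et al.\ \cite{Kunin}; see \cite{Kuhn} for a recent application to the bulk. For cross-entropy, the low-rank bias of the deep UFM and its rank-two polygon solution are studied in \cite{GK2,GKT}.

\section{Background}

There are $N$ samples in $K\ge2$ classes, with class frequencies $p_1\ge\dots\ge p_K>0$. Put $\Pi=\diag(p_1,\dots,p_K)$. The one-hot label matrix $Y\in\R^{K\times N}$ satisfies $YY^T=N\Pi$. A feature map with parameters $\vartheta\in\R^q$ produces the feature matrix $H=H(\vartheta)\in\R^{d_0\times N}$. The head consists of $W_1\in\R^{d\times d_0}$, $W_2,\dots,W_{L-1}\in\R^{d\times d}$ and $W_L\in\R^{K\times d}$, where $d\ge K$ and $L\ge3$. With $W=W_L\cdots W_1$ and $Z=WH$, the objective is
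\[
\cL=\ell(Z)+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2+\frac\lambda2\|\vartheta\|^2,\qquad\lambda>0.
\]
The mean squared error (MSE) loss is $\ell(Z)=\frac1{2N}\|Z-Y\|_F^2$. The deep linear UFM is the special case $H(\vartheta)=\vartheta$. We write $H_1=H$ and $H_{l+1}=W_lH_l$, and let $\bar H_l=[\mu^{(l)}_1,\dots,\mu^{(l)}_K]$ collect the class means of $H_l$. For matrices, $\|\cdot\|$ is the operator norm and $\eig_k$ is the $k$th largest eigenvalue.

\textbf{The Hessian:} Consider a direction $v=(\Delta_1,\dots,\Delta_L,\delta)$ in parameter space, and let dots denote derivatives along $v$. Thus $\dot Z=\dot WH+W\dot H$. Put $R=\nabla\ell(Z)$. The Hessian is the symmetric matrix $\Hess=G+E$ with quadratic form
\begin{equation}\label{eq:hess}
v^T\Hess\,v=\underbrace{\nabla^2\ell(Z)[\dot Z,\dot Z]}_{v^TGv}
+\underbrace{\langle R,\ \ddot WH+2\dot W\dot H+W\ddot H\rangle}_{v^TEv}.
\end{equation}
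As in \cite{GK}, this omits the regularizer, which would add $\lambda I$. The diagonal blocks belonging to the whole head and to the single layer $W_l$ are $\Hess_{L,L}$ and $\Hess_l$.

\textbf{The Feature Map:} We make two assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \emph{Regularity.} The map $H$ is continuous, and $\|H(\vartheta)\|$ is bounded by a polynomial in $\|\vartheta\|$. The linear map $\delta\mapsto\dot H$ and the quadratic map $\delta\mapsto\ddot H$ are uniformly bounded on bounded sets of $\vartheta$.
\item \emph{Interpolation.} There exist $W_\circ$ and $\vartheta_\circ$ with $W_\circ H(\vartheta_\circ)=Y$.
\end{enumerate}
Every $C^2$ map of polynomial growth satisfies (A1). For ReLU feature maps, $\dot H$ and $\ddot H$ are defined by backpropagation, with any fixed convention at the kink, and (A1) again holds. Our proofs use no property of these two maps beyond (A1). Assumption (A2) holds, for instance, if $H(\vartheta_\circ)$ has independent columns for one $\vartheta_\circ$.

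\begin{definition}
Fix $B\ge0$. A point is \emph{head-stationary} if $\nabla_{W_l}\cL=0$ for all $l$. It is \emph{near-optimal} if in addition $\cL\le\min\cL+B\lambda$.
\end{definition}

Global minimizers exist by coercivity, and they are near-optimal. The constants $C$ and $L_0$, and those implicit in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the data, the feature map, $d$ and $B$. They do not depend on $L$, on $\lambda$ or on the point.

\textbf{Balanced Heads:} At a head-stationary point, let $r$ be the rank of $W$. By Lemma \ref{lem:balanced},
\[
W_l=U_lSU_{l-1}^T,\qquad S=\diag(s_1,\dots,s_r),\qquad s_1\ge\dots\ge s_r>0,
\]
where each $U_l$ has orthonormal columns $u_{l,1},\dots,u_{l,r}$. Write $U=U_L$, $V=U_0$ and $\Sigma=S^L=\diag(\sigma_i)$, so that $W=U\Sigma V^T$. Let $U_\perp$ and $V_\perp$ complete $U$ and $V$ to orthogonal matrices. For $i,j\le r$ define
\[
m_{ij}=\sum_{l=1}^Ls_i^{2(L-l)}s_j^{2(l-1)},\qquad
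\nu_{ij}=\frac1{\sqrt{m_{ij}}}\Big(s_i^{L-l}s_j^{l-1}\,u_{l,i}u_{l-1,j}^T\Big)_{l=1}^L .
\]
We regard the $\nu_{ij}$ as directions with $\delta=0$. They are orthonormal, and we denote their span by $\cO$.

\section{Low Dimensional Spectra with a Trained Feature Map}

We first split off the part of the Hessian that is governed by symmetry. We then determine the outliers, and finally the bulk.

\subsection{An Exact Reduction at Finite Depth}

Let $\cN$ be the space of directions with $\dot W=0$ and $\delta=0$. Put $\Gamma=RH^T$ and $\Gamma_\perp=U_\perp^T\Gamma V_\perp$.

\begin{theorem}\label{thm:exact}
Assume (A1), and let $\ell$ be any $C^2$ loss. At every head-stationary point, $\cN$ is invariant under $\Hess$. The nonzero eigenvalues on $\cN$ are $\pm\lambda$, with respective multiplicities
\[
(L-1)\Big(r(d-r)+\frac{r(r\pm1)}2\Big).
\]
The space $\cN^\perp$ has orthonormal coordinates $x\in\R^{r\times r}$, $b\in\R^{r\times(d_0-r)}$, $b'\in\R^{(K-r)\times r}$ and $\delta\in\R^q$, where $x_{ij}$ is the coefficient of $\nu_{ij}$. On $\cN^\perp$ the Hessian is given by \eqref{eq:hess} with
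\begin{align}
\dot W&=U\big(\sqrt{m_{ij}}\,x_{ij}\big)_{ij}V^T+US^{L-1}bV_\perp^T+U_\perp b'S^{L-1}V^T,\label{eq:dW}\\
\langle R,\ddot WH\rangle&=-\lambda\sum_{i,j}\tau_{ij}x_{ij}x_{ji}+2\langle\Gamma_\perp,b'S^{L-2}b\rangle,
\qquad\tau_{ij}=\sum_{l=2}^L\Big(\frac{s_j}{s_i}\Big)^{2l-2-L}.\label{eq:ddW}
\end{align}
\end{theorem}

See App.~\ref{app:exact} for the proof. At any depth, all but at most $r(K+d_0-r)+q$ eigenvalues therefore lie in $\{-\lambda,0,\lambda\}$.

\subsection{The Outliers of the Full Hessian}

For real $t$ put $M^t=U\Sigma^{-2t}U^T$, so that $M=M^1$ is the pseudoinverse of $WW^T$. Define the $K^2\times K^2$ matrices
\[
\cK_t=M^{-t}\otimes\Pi^{1/2}M^t\,\Pi^{1/2},\qquad\cK=\int_0^1\cK_t\,dt .
\]

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and use the MSE loss. There are constants $L_0$ and $C$ such that the following hold for all $L\ge L_0$, all $0<\lambda\le1/L$ and all near-optimal points.
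\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The rank $r$ satisfies $p_c\ge\lambda(L-C)$ for $c\le r$, and $p_c\le\lambda(L+C)$ for $c>r$.
\item The matrix $\cK$ has rank $r^2$, its nonzero eigenvalues are $\Theta(1)$, and
\[
\eig_k(\Hess)=L\,\eig_k(\cK)+O(1)\quad(k\le r^2),\qquad|\eig_k(\Hess)|=O(1)\quad(k>r^2).
\]
The same estimates hold for $\Hess_{L,L}$.
\item Let $P$ be the orthogonal projector onto the top $r^2$ eigenvectors of $\Hess$, and $P_\cO$ the one onto $\cO$. Then $\|P-P_\cO\|=O(L^{-1/2})$. For $2\le l\le L$, the $W_l$-component of every vector of $\cO$ is a linear combination of the matrices $\mu_c^{(l+1)}\mu_{c'}^{(l)T}$.
\item For $2\le l<L$, the matrix $\Hess_l$ has rank $r^2$. Its nonzero eigenvalues are those of $\cK_{1-l/L}$, up to $O(1/L)$.
\item If $r=K$, then $M=\bar H_2^T\bar H_2+O(1/L)$, and this Gram matrix of class means may replace $M$ in (ii) and (iv).
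\end{enumerate}
\end{theorem}

We prove this in App.~\ref{app:main}. There are $K^2$ outliers while $\lambda L$ stays below the smallest class frequency. As $\lambda L$ passes the other frequencies, the count falls through perfect squares.

To compare with \cite[Theorem 3.6]{GK}, let $r\ge1$. By Theorem \ref{thm:exact} and (ii), the squares of the eigenvalues other than the outliers sum to $O(1+\lambda^2L)=O(1)$. Hence $\|\Hess\|_F=L\|\cK\|_F+O(1)$, and likewise for $\Hess_{L,L}$. Writing $\hat\lambda_k(A)=\eig_k(A)/\|A\|_F$, we obtain
\[
\hat\lambda_k(\Hess)-\hat\lambda_k(\Hess_{L,L})=O(1/L)\quad(k\le r^2),\qquad\hat\lambda_k(\Hess)=O(1/L)\quad(k>r^2).
\]
For $r=K$ these estimates imply the two limits asserted there.

\textbf{The error terms are optimal.} Take the UFM with $n\ge2$ samples per class and $\lambda=\gamma/L$, where $0<\gamma<1/K$ is fixed. For large $L$, the $L+1$ factors of a global minimizer have $K$ nonzero singular values with a common value $s$, and $\eta=s^{2L}/N$ tends to $1/K$ \cite[Theorem 3.1 and its proof]{GK}. Apply Theorem \ref{thm:exact} to these $L+1$ factors, with constant feature matrix $I_N$. The form on $\cN^\perp$ is
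\[
(L+1)\eta\|x\|_F^2-\gamma\tr(x^2)+\eta\|b\|_F^2 .
\]
The outliers take the two values $(L+1)\eta\pm\gamma$, whereas $\cK=I/K$. The next eigenvalue is $\eta$. Each unit outlier eigenvector has a component of norm $(L+1)^{-1/2}$ on the features, and this component is orthogonal to the space $\cO$ of the $L$-layer head. So none of the error terms in (ii) and (iii) can be reduced in order.

\subsection{The Outliers and Deep Neural Collapse}

Let $\phi(y)=\int_0^1y^t\,dt$. This function is strictly increasing, with $\phi(1)=1$ and $\phi(y)=(y-1)/\log y$ otherwise. When $\Pi=I/K$, an eigenbasis of $M$ diagonalizes all the $\cK_t$ at once, and Theorem \ref{thm:main} gives the following.

\begin{corollary}\label{cor:balanced}
In Theorem \ref{thm:main}, suppose that the classes are balanced and $\lambda(L+C)<1/K$. Let $g_1,\dots,g_K$ be the eigenvalues of $\bar H_2^T\bar H_2$. Then the $K^2$ outliers of $\Hess$ are
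\[
\frac LK\,\phi\Big(\frac{g_j}{g_i}\Big)+O(1),\qquad1\le i,j\le K .
\]
\end{corollary}

The $K$ outliers with $i=j$ equal $L/K+O(1)$ for every feature map. The other $K(K-1)$ agree with them to leading order exactly when all the ratios $g_j/g_i$ tend to one. That is the orthogonal frame property of DNC. Thus this property governs the spread of the outliers, but their number does not depend on it.

\subsection{The Limiting Feature Map and the Bulk}

Let $Q=I_N-Y^T(YY^T)^{-1}Y$. Multiplying on the right by $Q$ subtracts class means. For the MSE loss, $G=\Gb+\Gw$, where
\[
v^T\Gb v=\frac1N\|\dot Z(I-Q)\|_F^2,\qquad v^T\Gw v=\frac1N\|\dot ZQ\|_F^2 .
\]
For balanced classes this is Papyan's decomposition in the MSE form of \cite{GK}, with $\Gb=G_{\mathrm{class}}+G_{\mathrm{cross}}$.

\begin{theorem}\label{thm:bulk}
Assume (A1) and (A2), and use the MSE loss. Let $L\to\infty$ with $\limsup\lambda L<p_K$, and choose a global minimizer for each $L$.
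\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The pairs $(W,\vartheta)$ are bounded, and each accumulation point minimizes
\[
\Psi(W,\vartheta)=\|\vartheta\|^2+\log\det(WW^T)\qquad\text{subject to}\qquad WH(\vartheta)=Y .
\]
\item In operator norm,
\[
P\,\Hess\,P=\Gb+O(1),\qquad(I-P)\,\Hess\,(I-P)=\Gw+o(1).
\]
\end{enumerate}
\end{theorem}

The proof is given in App.~\ref{app:bulk}. Part (ii) establishes Papyan's attribution of the outliers and the bulk for these networks. Part (i) shows how the feature map selects $M$.

\textbf{Unequal outliers occur.} Take $n$ samples per class, inputs $X=\diag(\xi_1,\dots,\xi_K)\otimes I_n$ with all $\xi_c>0$, and $H(\vartheta)=\vartheta X$ with $\vartheta\in\R^{d\times N}$. Since $X$ is invertible, every feature matrix is attainable. Put $T=YX^{-1}$, so that $TT^T=n\diag(\xi_c^{-2})$. Minimizing $\Psi$ over $\vartheta$ subject to $W\vartheta=T$ leaves
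\[
\tr(MTT^T)-\log\det M .
\]
This strictly convex function of $M$ is minimized at $(TT^T)^{-1}$. Hence $M\to\diag(\xi_c^2)/n$, and the outliers divided by $L$ converge to $\phi(\xi_c^2/\xi_{c'}^2)/K$. The ratio of the largest to the smallest can be arbitrarily large. Under ordinary weight decay, expressiveness alone therefore does not give the equal outliers of the UFM.

\section{The Cross-Entropy Case}

Let $y_j$ be the class of sample $j$, and let $\rho_{cj}=Z_{y_jj}-Z_{cj}$, for $c\ne y_j$, be its margins. The cross-entropy (CE) loss is
\[
\ell(Z)=\frac1N\sum_j\log\Big(1+\sum_{c\ne y_j}e^{-\rho_{cj}}\Big).
\]
At the DNC critical point of the CE model, the layer-wise Hessian has $(K-1)^2$ outliers \cite[App.~B]{GK}. Global minima behave differently.

\begin{theorem}\label{thm:ce}
Assume (A1) and (A2), use the CE loss, and let $K\ge3$. Fix $0<\gamma<p_K\log2$ and set $\lambda=\gamma/L$. Allow the constants to depend on $\gamma$. For $L\ge L_0$, every near-optimal point has $r=2$ and
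\[
\eig_1(\Hess)\ge\frac{\log L}C,\qquad\eig_5(\Hess)\le\frac{C\log L}L .
\]
\end{theorem}

App.~\ref{app:ce} contains the proof. A separation of order $L$ is again present, but at most four eigenvalues can lie above the lower scale.

\section{Concluding Remarks}

Under weight decay and the MSE loss, a deep linear head imposes a bulk--outlier structure on the Hessian of the entire network, for any regular feature map that can fit the labels. The class frequencies set the number of outliers. When all classes are learned, the frequencies and the Gram matrix of the class means set their values, and within-class variation produces the bulk.

\textbf{Limitations:} As in \cite[Theorem 3.6]{GK}, the head is linear. Theorem \ref{thm:exact} holds at every depth $L\ge3$, but the other theorems need $L$ large relative to the data and the feature map, and they concern points at or near the global minimum. For CE we bound the number of outliers without computing them. We report no numerical experiments.

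\appendix

\section{Proofs}

The supporting lemmas are collected in App.~\ref{app:lemmas}. We set $s_i=\sigma_i=0$ for $r<i\le K$. We write $z_1\ge\dots\ge z_K$ for the singular values of $Z$ and put $h=\max(1,\|H\|)$, so that $z_i\le h\sigma_i$. The constant $C$ may change from line to line.

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Complete each $U_l$ to an orthonormal basis, using $V_\perp$ and $U_\perp$ at the two ends. By Lemma \ref{lem:balanced}, in these bases
\[
W_l=\begin{pmatrix}S&0\\0&0\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}-\lambda S^{2-L}&0\\0&\Gamma_\perp\end{pmatrix},
\qquad\text{and we write}\qquad
\Delta_l=\begin{pmatrix}a_l&b_l\\b'_l&e_l\end{pmatrix}.
\]
Expand $(W_L+t\Delta_L)\cdots(W_1+t\Delta_1)$ in $t$. The linear term is
\[
\dot W=\begin{pmatrix}\sum_lS^{L-l}a_lS^{l-1}&S^{L-1}b_1\\b'_LS^{L-1}&0\end{pmatrix}.
\]
Put $a=(a_l)_{l=1}^L$. Entry $(i,j)$ of the upper left block is $\sqrt{m_{ij}}\langle a,\nu_{ij}\rangle$. This gives \eqref{eq:dW}, with $b=b_1$ and $b'=b'_L$. It also shows that $\cN$ is the orthogonal sum of three spaces: the tuples $a$ orthogonal to $\cO$, the pairs $(b_{k+1},b'_k)$ with $1\le k<L$, and the blocks $e_l$.

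Every term of \eqref{eq:hess} other than $\langle R,\ddot WH\rangle=\langle\Gamma,\ddot W\rangle$ depends only on $(\dot W,\delta)$, and hence only on the projection of $v$ onto $\cN^\perp$. It remains to analyze $\langle\Gamma,\ddot W\rangle$. Since $L\ge3$, the two diagonal blocks of $\frac12\ddot W$ are
\[
\sum_{k<l}S^{L-l}a_lS^{l-k-1}a_kS^{k-1}+\sum_{k=1}^{L-1}S^{L-k-1}b_{k+1}b'_kS^{k-1}
\qquad\text{and}\qquad b'_LS^{L-2}b_1 .
\]
Therefore
\begin{equation}\label{eq:three}
\langle\Gamma,\ddot W\rangle=-2\lambda\sum_{k<l}\sum_{i,j}\Big(\frac{s_j}{s_i}\Big)^{l-k-1}(a_l)_{ij}(a_k)_{ji}
-2\lambda\sum_{k=1}^{L-1}\tr(b_{k+1}b'_k)+2\langle\Gamma_\perp,b'_LS^{L-2}b_1\rangle .
\end{equation}
The three terms involve disjoint sets of variables, and the $e_l$ do not appear. The second term has eigenvalues $\lambda$ and $-\lambda$, each with multiplicity $(L-1)r(d-r)$.

Write the first term as $\langle a,\mathcal Ea\rangle$ with $\mathcal E$ symmetric. Then $\mathcal E$ is the Hessian, at $\mathbf S=(S,\dots,S)$, of the function
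\[
F(A_1,\dots,A_L)=-\lambda\tr(S^{2-L}A_L\cdots A_1)
\]
of $r\times r$ matrices, and $\nabla F(\mathbf S)=-\lambda\mathbf S$. Let $X=(X_1,\dots,X_{L-1})$ be a tuple of $r\times r$ matrices, with $X_0=X_L=0$. Define a linear map $\mathcal D_X$ by
\[
(\mathcal D_XA)_l=X_lA_l-A_lX_{l-1}.
\]
Its adjoint is $\mathcal D_{X^T}$, where each matrix of the tuple is transposed. The derivative of $A_L\cdots A_1$ in the direction $\mathcal D_XA$ telescopes to zero. Hence $\langle\nabla F(A),\mathcal D_XA\rangle=0$ for all $A$. Differentiating this identity at $\mathbf S$ gives
\[
\mathcal E\,\mathcal D_X\mathbf S=\lambda\,\mathcal D_{X^T}\mathbf S .
\]
The map $X\mapsto\mathcal D_X\mathbf S$ is injective, by induction on $l$, and its image is orthogonal to $\cO$. The image has dimension $(L-1)r^2$, so it contains every tuple $a$ orthogonal to $\cO$. Symmetric tuples $X$ give the eigenvalue $\lambda$, and antisymmetric tuples give $-\lambda$. This proves the invariance of $\cN$ and the multiplicities.

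Since $\mathcal E$ is symmetric, it also preserves $\cO$. By \eqref{eq:three}, only the $(j,i)$ entries of $\mathcal E\nu_{ij}$ can be nonzero, so it is a multiple of $\nu_{ji}$. To find the multiple, put $y=s_j/s_i$ and compare the $(j,i)$ entries in layer $1$. For $\mathcal E\nu_{ij}$ and $\nu_{ji}$ they are, respectively,
\[
-\frac{\lambda s_i^{L-1}}{\sqrt{m_{ij}}}\sum_{l=2}^Ly^{l-2}y^{l-1}
\qquad\text{and}\qquad\frac{s_i^{L-1}y^{L-1}}{\sqrt{m_{ij}}}.
\]
Their ratio is $-\lambda\tau_{ij}$, which proves \eqref{eq:ddW}.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

In this proof and the next, we divide $H$, $H_l$, $Z$ and $Y$ by $\sqrt N$. Then $\ell=\frac12\|Z-Y\|_F^2$, $R=Z-Y$ and $YY^T=\Pi$, while $\cL$ and $\Hess$ are unchanged. The class means of the original features are $\bar H_l=H_lY^T\Pi^{-1}$. Put $\gamma=\lambda L\le1$ and assume $L\ge4$.

\textbf{Step 1: the feature map is bounded.} Set to zero the rows $c$ of $W_\circ$ with $p_c\le\gamma$. Factorize the resulting matrix by Lemma \ref{lem:cost}, and take $\vartheta=\vartheta_\circ$. Each deleted row contributes $p_c$ to $2\cL$. The rank is at most the number of retained rows, and each nonzero singular value contributes at most $\gamma+C\lambda$. So every near-optimal point satisfies
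\begin{equation}\label{eq:upper}
2\cL\le\sum_c\min(p_c,\gamma)+C\lambda .
\end{equation}
At such a point, $\lambda\sum_l\|W_l\|_F^2=\gamma\sum_is_i^2$. Mirsky's inequality gives $\|Z-Y\|_F^2\ge\sum_i(z_i-\sqrt{p_i})^2$. Hence
\begin{equation}\label{eq:energy}
\sum_{i=1}^Kf_i+\lambda\|\vartheta\|^2\le C\lambda,\qquad f_i=(z_i-\sqrt{p_i})^2+\gamma s_i^2-\min(p_i,\gamma).
\end{equation}
Put $\zeta=p_K^2/64$. We bound $f_i$ from below in three cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Suppose $z_i>\zeta$. Then $\sigma_i\ge\zeta/h$, and Lemma \ref{lem:cost} gives
\[
f_i\ge(\gamma-p_i)_++2\lambda\log\sigma_i .
\]
\item Suppose $z_i\le\zeta$ and $\gamma<p_K/2$. Then $f_i\ge p_i-2\zeta-\gamma\ge p_K/4$.
\item Suppose $z_i\le\zeta$ and $\gamma\ge p_K/2$. Then $2z_i\le2\sqrt\zeta\sqrt{z_i}\le\frac\gamma2z_i^{2/L}$. Also $s_i^2\ge(z_i/h)^{2/L}\ge z_i^{2/L}-\frac2L\log h$. Together these give $2z_i\le\frac\gamma2s_i^2+\lambda\log h$, and so
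\[
f_i\ge(p_i-\gamma)_+-2z_i+\gamma s_i^2\ge(p_i-\gamma)_++\frac\gamma2s_i^2-\lambda\log h .
\]
\end{enumerate}
In every case $f_i\ge-2\lambda\log(h/\zeta)$. By \eqref{eq:energy}, $\|\vartheta\|^2\le C+2K\log(h/\zeta)$. Since $h$ is bounded by a polynomial in $\|\vartheta\|$, it follows that $\|\vartheta\|=O(1)$. By (A1), $H$ is bounded, and so are $\dot H$ and $\ddot H$ in unit directions. By \eqref{eq:upper}, $R$ and $\Gamma$ are bounded too.

\textbf{Step 2: the rank.} Every $f_i$ is now at least $-C\lambda$, so \eqref{eq:energy} gives $f_i\le C\lambda\le C/L$. This excludes case (b) for large $L$. In case (a) it gives $\sigma_i=\Theta(1)$ and $p_i\ge\gamma-C\lambda$. In case (c) it gives $p_i\le\gamma+C\lambda$ and $s_i^2\le C/L$, so $s_i\le1/2$ for large $L$. If $s_i$ were positive in case (c), Lemma \ref{lem:balanced} would imply
\[
\|\Gamma\|\ge\lambda s_i^{2-L}\ge\frac{p_K}{2L}\,2^{L-2},
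\]
which is impossible for large $L$. Thus case (a) holds exactly for $i\le r$, and (i) follows. We also obtain
\begin{equation}\label{eq:scales}
s_i=1+O(1/L),\qquad s_i^k=\Theta(1)\ \ (|k|\le2L),\qquad m_{ij},\tau_{ij}=\Theta(L)\qquad(i,j\le r).
\end{equation}

\textbf{Step 3: the residual.} By \eqref{eq:scales}, $\gamma\sum_is_i^2\ge\gamma r-C\lambda$. Also $\sum_c\min(p_c,\gamma)\le\gamma r+\sum_{c>r}p_c$. So \eqref{eq:upper} gives $\|R\|_F^2\le\sum_{c>r}p_c+C\lambda$. On the other hand $U_\perp^TZ=0$, whence $\|U_\perp^TR\|_F^2=\tr(U_\perp^T\Pi U_\perp)\ge\sum_{c>r}p_c$. Subtracting,
\begin{equation}\label{eq:residual}
\|U^TR\|_F^2=O(\lambda).
\end{equation}
Put $\Lambda=U^TZZ^TU$. Expand $\Pi=(Z-R)(Z-R)^T$ and use $RZ^T=-\lambda US^2U^T$ from Lemma \ref{lem:balanced}. This yields
\begin{equation}\label{eq:Lambda}
\Lambda=U^T\Pi U-2\lambda S^2-U^TRR^TU=U^T\Pi U+O(\lambda).
\end{equation}
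Stationarity matters here, since \eqref{eq:residual} alone would only give an error $O(\sqrt\lambda)$.

\textbf{Step 4: the eigenvalues.} We first show that $\|E\|=O(1)$. Since $G$ vanishes on $\cN$, Theorem \ref{thm:exact} shows that $E$ preserves $\cN$ and has norm at most $\lambda$ there. Now take a unit vector in $\cN^\perp$. The expression \eqref{eq:ddW} is $O(\lambda L+1)$, and $\langle R,W\ddot H\rangle=O(1)$. In $\langle R,\dot W\dot H\rangle$, the terms of \eqref{eq:dW} containing $b$ and $b'$ contribute $O(1)$. The term containing $x$ has size $O(\sqrt L)$, but it is paired only with $U^TR$. By \eqref{eq:residual} it contributes $O(\sqrt{\lambda L})=O(1)$. This proves the bound on $E$.

Let $J$ be the linear map $v\mapsto\dot Z$, so that $G=J^TJ$. Put $J_1=JP_\cO$ and $J_2=J(I-P_\cO)$. By \eqref{eq:dW} and \eqref{eq:scales}, $\|J_1\|=O(\sqrt L)$ and $\|J_2\|=O(1)$. The nonzero eigenvalues of $G$ are those of
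\[
JJ^T=J_1J_1^T+J_2J_2^T,
\]
which contains no cross terms. Two applications of Weyl's inequality give
\begin{equation}\label{eq:weyl}
\eig_k(\Hess)=\eig_k(J_1^TJ_1)+O(1)\qquad\text{for all }k.
\end{equation}

Since $V^TH=\Sigma^{-1}U^TZ$, the map $J_1$ sends $\sum_{ij}x_{ij}\nu_{ij}$ to $U(\sqrt{m_{ij}}\,x_{ij}/\sigma_j)_{ij}U^TZ$. In the basis $(\nu_{ij})$, the restriction of $J_1^TJ_1$ to $\cO$ is therefore $D(I_r\otimes\Lambda)D$, where $D$ is diagonal with entries $\sqrt{m_{ij}}/\sigma_j$. The squares of these entries are Riemann sums:
\[
\frac{m_{ij}}{\sigma_j^2}=s_j^{-2}\sum_{k=0}^{L-1}\Big(\frac{\sigma_i^2}{\sigma_j^2}\Big)^{k/L}=L\,\phi\Big(\frac{\sigma_i^2}{\sigma_j^2}\Big)+O(1).
\]
Let $\Phi$ be the $r^2\times r^2$ diagonal matrix with entries $\phi(\sigma_i^2/\sigma_j^2)=\Theta(1)$. By \eqref{eq:Lambda} and $\lambda\le1/L$,
\[
D(I_r\otimes\Lambda)D=L\,\Phi^{1/2}(I_r\otimes U^T\Pi U)\Phi^{1/2}+O(1).
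\]
The matrix multiplying $L$ has eigenvalues $\Theta(1)$, because $p_KI\preceq U^T\Pi U\preceq I$. They are the nonzero eigenvalues of
\[
(U\otimes\Pi^{1/2}U)\,\Phi\,(U\otimes\Pi^{1/2}U)^T=\cK .
\]
With \eqref{eq:weyl}, this proves (ii) for $\Hess$. The same argument with $\delta=0$ proves it for $\Hess_{L,L}$.

\textbf{Step 5: eigenvectors and class means.} We have $\Hess=J_1^TJ_1+O(\sqrt L)$, and $J_1^TJ_1$ has range $\cO$ and nonzero eigenvalues $\Theta(L)$. The Davis--Kahan bound gives $\|P-P_\cO\|=O(L^{-1/2})$.

For $2\le l\le L+1$ we have $H_l=U_{l-1}S^{l-1-L}U^TZ$. Moreover $ZY^T=ZZ^T-ZR^T=U(\Lambda+\lambda S^2)U^T$. Hence
\begin{equation}\label{eq:means}
\bar H_l=U_{l-1}S^{l-1-L}(\Lambda+\lambda S^2)U^T\Pi^{-1}.
\end{equation}
The matrix $\Lambda+\lambda S^2$ is positive definite, so the class means at layer $l$ span the range of $U_{l-1}$. By the definition of $\nu_{ij}$, this completes (iii).

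For (iv), vary only $W_l$. Then $\ddot W=0$ and the form \eqref{eq:hess} is $\|US^{L-l}U_l^T\Delta_lH_l\|_F^2$. With $t=1-l/L$, the nonzero part of $\Hess_l$ is thus orthogonally equivalent to
\[
\Sigma^{2t}\otimes S^{-1}\Sigma^{-t}\Lambda\Sigma^{-t}S^{-1}=\Sigma^{2t}\otimes\Sigma^{-t}U^T\Pi U\Sigma^{-t}+O(1/L).
\]
The left side is invertible for large $L$. The eigenvalues of the leading term on the right are the nonzero eigenvalues of $\cK_t$.

For (v), let $r=K$, so that $U$ is orthogonal. By \eqref{eq:Lambda} and \eqref{eq:means}, $\bar H_2=U_1\Sigma^{-1}U^T+O(1/L)$. This gives $\bar H_2^T\bar H_2=M+O(1/L)$. The eigenvalues of $M$ are $\Theta(1)$, and matrix powers with exponent in $[-1,1]$ are uniformly Lipschitz on compact sets of positive definite matrices. The replacement therefore changes each $\cK_t$ by $O(1/L)$.\qed

\subsection{Proof of Theorem \ref{thm:bulk}}\label{app:bulk}

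By Theorem \ref{thm:main}(i), $r=K$ for large $L$. Steps 1--3 above show that $(W,\vartheta)$ is bounded, that $\sigma_K$ is bounded away from zero, and that $R\to0$. Every accumulation point thus satisfies the constraint in (i).

Let $(W',\vartheta')$ be any pair satisfying that constraint. The matrix $W'$ has $K$ positive singular values $\sigma'_i$. Compare the global minimizer with the factorization of $W'$ from Lemma \ref{lem:cost}. After multiplying by $2/\lambda$ and subtracting $KL$, we get
\[
\frac{\|R\|_F^2}\lambda+\Psi(W,\vartheta)\le\|\vartheta'\|^2+\sum_iL\big((\sigma'_i)^{2/L}-1\big)=\Psi(W',\vartheta')+o(1).
\]
Passing to a convergent subsequence proves (i). Now take $(W',\vartheta')$ to be the limit of that subsequence. Then $\|R\|_F^2/\lambda\to0$ along it. Every subsequence has a convergent subsequence, so
\begin{equation}\label{eq:small}
\|R\|_F^2=o(\lambda)=o(1/L).
\end{equation}

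For (ii), let $J_{\mathrm w}$ be the map $v\mapsto\dot ZQ$, so that $\Gw=J_{\mathrm w}^TJ_{\mathrm w}$. Since $YQ=0$, we have $ZQ=RQ$. The formula for $J_1$ in Step 4 and \eqref{eq:small} give
\[
\|J_{\mathrm w}P_\cO\|=O(\sqrt L\,\|R\|_F)=o(1),\qquad\|J_{\mathrm w}(I-P_\cO)\|\le\|J_2\|=O(1).
\]
Thus $\|\Gw\|=O(1)$, and $\Hess-\Gb=\Gw+E=O(1)$. We treat the three summands of $\Hess=\Gb+\Gw+E$ in turn.

The matrix $\Gb$ is positive semidefinite of rank at most $K^2$, since $I-Q$ has rank $K$. By Weyl's inequality it has $K^2$ eigenvalues of order $L$. By Davis--Kahan, the projector onto its range is within $O(1/L)$ of $P$. Hence $(I-P)\Gb(I-P)=O(L\cdot L^{-2})=o(1)$.

Next, $\Gw P=\Gw P_\cO+O(L^{-1/2})=o(1)$. Hence $(I-P)\Gw(I-P)=\Gw+o(1)$.

Finally, consider $E$ on $\cO^\perp$. There $x=0$, and $b'$ is absent because $r=K$, so \eqref{eq:ddW} vanishes. The compression of $E$ to $\cO^\perp$ is therefore $O(\lambda+\|R\|)=o(1)$. Since $\|E\|=O(1)$ and $\|P-P_\cO\|\to0$, we get $(I-P)E(I-P)=o(1)$.

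Adding the three estimates proves the second formula in (ii). The first follows from $P\,\Hess\,P=\Hess-(I-P)\Hess(I-P)$.\qed

\subsection{Proof of Theorem \ref{thm:ce}}\label{app:ce}

Put $\alpha=\log L$, and take $L$ large throughout.

\textbf{Step 1: a rank-two competitor.} We use the regular polygon of \cite{GKT}. The $K\times K$ matrix
\[
A_{cc'}=\frac{\cos(2\pi(c-c')/K)}{1-\cos(2\pi/K)}
\]
has rank two. With head $\alpha AW_\circ$ and $\vartheta=\vartheta_\circ$, all margins are at least $\alpha$, so $\ell\le K/L$. By Lemma \ref{lem:cost}, every near-optimal point satisfies
\begin{equation}\label{eq:ceupper}
\cL\le\gamma(C\alpha)^{2/L}+C\lambda\le\gamma+2\lambda\log\alpha+C\lambda .
\end{equation}

\textbf{Step 2: the rank and the scales.} In a logit matrix $uv^T$, a column can have a unique largest entry only at the unique maximum or the unique minimum of $u$. As $K\ge3$, there is a class in which every sample has a nonpositive margin. Such a matrix therefore has loss at least $p_K\log2$.

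By \eqref{eq:ceupper}, $\ell(Z)\le\gamma+o(1)$. Since $\gamma<p_K\log2$ and $\ell$ is Lipschitz, $Z$ stays a fixed distance from the matrices of rank at most one. So $z_2\ge1/C$. Applying the lower bound of Lemma \ref{lem:cost} to $\sigma_1$ and $\sigma_2$ in \eqref{eq:ceupper} gives
\begin{equation}\label{eq:ceenergy}
\frac{2\ell(Z)}\lambda+2\sum_{i=1}^2\log\frac{\sigma_i}\alpha+L\sum_{i>2}s_i^2+\|\vartheta\|^2\le C .
\end{equation}
We have $\sigma_1\ge\sigma_2\ge1/(Ch)$, and $\|\vartheta\|^2-4\log h$ is bounded below by (A1). Thus $\ell(Z)=O(\lambda\log\alpha)$. Because $\log(1+e^{-\rho_{cj}})\le N\ell(Z)$, every margin is at least $\alpha/3$.

The best rank-one approximation of $Z$ changes each entry by at most $z_2$, and it has a nonpositive margin. Hence $z_2\ge\alpha/6$ and $\sigma_2\ge\alpha/(6h)$. Substituting this better bound into \eqref{eq:ceenergy} and using (A1), we find
\[
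\|\vartheta\|=O(1),\qquad\sigma_1,\sigma_2=\Theta(\alpha),\qquad s_i^2=O(1/L)\quad(i>2).
\]
The gradient $R$ of the CE loss is bounded, so $\Gamma$ is bounded. The inequality $\lambda s_i^{2-L}\le\|\Gamma\|$, valid whenever $s_i>0$, now forces $s_i=0$ for $i>2$. So $r=2$, $s_1$ and $s_2$ tend to $1$, and all margins are $\Theta(\alpha)$.

\textbf{Step 3: the spectrum.} Let $\pi_{cj}$ be the softmax probabilities, and put $w=\frac1N\sum_j\sum_{c\ne y_j}\pi_{cj}$. By Lemma \ref{lem:balanced},
\[
\lambda\tr S^2=-\langle R,Z\rangle=\frac1N\sum_j\sum_{c\ne y_j}\pi_{cj}\rho_{cj}=\Theta(\alpha w).
\]
Hence $w=\Theta(\lambda/\alpha)$. The absolute values of the entries of $R$ sum to $2w$. The positive semidefinite matrix $\nabla^2\ell$ has trace $\frac1N\sum_j(1-\sum_c\pi_{cj}^2)\le2w$. So $R$, $\Gamma$ and $\nabla^2\ell$ are all $O(w)$.

For a unit vector in $\cO^\perp$, the matrices $W$, $\dot W$, $\dot Z$ and $S^{L-2}$ are $O(\alpha)$. By Theorem \ref{thm:exact}, the form \eqref{eq:hess} is at most $\lambda+O(w\alpha^2)=O(\lambda\alpha)$ on such vectors. Since $\cO^\perp$ has codimension four, the min--max principle gives $\eig_5(\Hess)\le C\alpha/L$.

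For the lower bound, take $\Delta_l=W_l$ for all $l$, and $\delta=0$. Then $\|v\|^2=L\tr S^2=\Theta(L)$, and the logits along $v$ are $(1+t)^LZ$. Thus
\[
v^T\Hess\,v=L^2\,\nabla^2\ell[Z,Z]-L(L-1)\lambda\tr S^2 .
\]
Since $\pi_{y_jj}\ge1/K$,
\[
\nabla^2\ell[Z,Z]=\frac1N\sum_j\sum_{c<c'}\pi_{cj}\pi_{c'j}(Z_{cj}-Z_{c'j})^2
\ge\frac1{KN}\sum_j\sum_{c\ne y_j}\pi_{cj}\rho_{cj}^2=\Theta(\lambda\alpha).
\]
As $\alpha\to\infty$, the first term dominates, and $\eig_1(\Hess)\ge\alpha/C$.\qed

\subsection{Supporting Lemmas}\label{app:lemmas}

The first two lemmas are standard for linear layers with weight decay; see, for example, \cite{Dang,JSWM}. We include their short proofs.

\begin{lemma}\label{lem:balanced}
At a head-stationary point, $W_l=U_lSU_{l-1}^T$ for a common positive diagonal matrix $S$ and matrices $U_l$ with orthonormal columns. Moreover,
\[
\Gamma V=-\lambda US^{2-L},\qquad U^T\Gamma=-\lambda S^{2-L}V^T,\qquad RZ^T=-\lambda US^2U^T .
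\]
In particular, $\lambda s_i^{2-L}\le\|\Gamma\|$ for $i\le r$.
\end{lemma}

\begin{proof}
Stationarity means that $(W_L\cdots W_{l+1})^T\,\Gamma\,(W_{l-1}\cdots W_1)^T=-\lambda W_l$ for each $l$. Multiply equation $l$ on the right by $W_l^T$, and equation $l+1$ on the left by $W_{l+1}^T$. The left sides agree, so $W_lW_l^T=W_{l+1}^TW_{l+1}$.

Start from a compact singular value decomposition $W_1=U_1SU_0^T$. If $W_l=U_lSU_{l-1}^T$, then $W_{l+1}^TW_{l+1}=U_lS^2U_l^T$. Hence $U_{l+1}=W_{l+1}U_lS^{-1}$ has orthonormal columns, and $W_{l+1}=U_{l+1}SU_l^T$.

The equations for $l=L$ and $l=1$ now give the first two identities. The third follows from $RZ^T=\Gamma V\Sigma U^T$.
\end{proof}

\begin{lemma}\label{lem:cost}
Every $W'\in\R^{K\times d_0}$, with singular values $\sigma'_i$, is the product of a head satisfying $\sum_l\|W_l\|_F^2=L\sum_i(\sigma'_i)^{2/L}$. For every $\sigma>0$,
\[
L+2\log\sigma\le L\sigma^{2/L}\le L+\sigma^2 .
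\]
\end{lemma}

\begin{proof}
Take a compact singular value decomposition $W'=U'_L\Sigma'U_0'^T$ and set $W_l=U'_l(\Sigma')^{1/L}U_{l-1}'^T$. Intermediate matrices $U'_l$ with orthonormal columns exist because $d\ge K$. The inequalities follow from $e^y\ge1+y$ and from the concavity of $y\mapsto y^{1/L}$.
\end{proof}

\begin{lemma}[see \cite{Bhatia}]
Let $A$ and $A'$ be real matrices of the same size.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item (Mirsky) The Euclidean distance between their ordered lists of singular values is at most $\|A-A'\|_F$.
\item (Weyl) If both are symmetric, then $|\eig_k(A)-\eig_k(A')|\le\|A-A'\|$ for all $k$.
\item (Davis--Kahan) Let $A$ be positive semidefinite of rank $k$, with least nonzero eigenvalue $g$. Let $A'$ be symmetric, with $\|A-A'\|\le g/4$. Then the orthogonal projectors onto the range of $A$ and onto the top $k$ eigenvectors of $A'$ differ in norm by at most $2\|A-A'\|/g$.
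\end{enumerate}
\end{lemma}

\end{document}
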